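# Coordinators That Use Their Agents as Memory: CSP Arbitration in Θ(log log log n) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor, how many bits of memory a coordinator needs to arbitrate among $n$ processes in the CSP model of Bansal, Namjoshi and Sa'ar. A coordinator offers a set of actions, and the environment chooses an enabled one, with no fairness toward individual processes. Memory is the logarithm of the number of coordinator states; the transition table is not counted.

We construct a deadlock-free, starvation-free arbiter with $O(\log\log n)$ states, which stores its data in the processes that it serves. We then prove that scheduling $n$ non-interacting copies of *any* fixed agent without deadlock or starvation requires $\Omega(\sqrt{\log\log n/\log\log\log n})$ states, and that this is tight for a seven-state agent. Arbitration therefore takes $\Theta(\log\log\log n)$ bits. The main technical result is that a deadlock-free system has an infinite run on few agents: their number is doubly exponential in the number of coordinator states but, for a fixed number of states, only singly exponential in the number of counters that describe the agents.

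## 1 Introduction

An arbiter gives a shared resource to one process at a time and must neglect none of them. It seems that it has to remember whose turn is next, and so needs $n$ states for $n$ processes. For a synchronous circuit this is true. If all request lines stay high, the circuit enters a cycle of states, and that cycle must contain $n$ different grants.

Bansal, Namjoshi and Sa'ar [1] formulate the synthesis of coordinators in Hoare's CSP [8], with arbitration as a case study. Their tool returns arbiters with two states for two processes and four states for three. They also observe that synthesized coordinators can be smaller than hand-written ones. We ask how far this goes: *how few states can an arbiter for $n$ processes have?*

The question depends on two features of their model. First, a request is a handshake, so the coordinator decides when a process may start to wait. Second, a coordinator may offer many actions at once, and it learns which one occurs. The first feature lets it write into the processes, and the second lets it read from them. This memory is awkward to use. The environment chooses which process responds, a read destroys the value read, and an offer that nobody can accept is a deadlock.

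We show that the memory is nevertheless good enough to reduce $n$ states to $O(\log\log n)$. The resulting arbiter serves every process in each round of $n+o(n)$ grants.

The lower bound is the harder part. A coordinator with $k$ states can treat its agents in $k^{\Theta(k)}$ different ways, so the combined system is a vector addition system of dimension $d=k^{\Theta(k)}$. The known bounds on witnesses and minimal configurations in such systems are doubly exponential in $d$ [9, 11, 13]. Bounds of that shape would give a lower bound of only about $\log\log\log n$ *states*.

We use deadlock freedom to replace the usual induction on the dimension by an induction on coordinator states. This shows that every deadlock-free system has a computation in which at most $2^{(2d)^{O(k)}}$ agents keep moving, which removes an exponential. The argument applies to arbitrary agents, including non-deterministic agents with hidden actions, and it is tight at that level of generality.

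For the arbiter itself, the bounds agree up to a constant factor in bits. In states, a roughly quadratic gap remains.

## 2 Illustrative Examples

The processes of the case study in [1] are
$$P(i)=\mathsf{request}.i\to\mathsf{grant}.i\to\mathsf{release}.i\to P(i).$$
A process is *idle* before its request and *waiting* between its request and its grant.

**Example 0: Arbitration without races.** The two-process solution of [1] extends to $n$ states, with indices modulo $n$:
$$M_i=\mathsf{request}.i\to M_{i+1}\;\mid\;\mathsf{grant}.i\to M_i\;\mid\;\mathsf{release}.i\to M_i .$$
Here exactly one action is enabled at any time. No arbiter with that property is smaller. If two processes made their first requests at the same coordinator state, both requests would have been enabled at the earlier moment. A small arbiter must therefore leave choices to the environment.

**Example 1: Counting instead of naming.** Let $X$ be a set of idle processes. Offer all their requests $|X|$ times, and then all their grants $|X|$ times, each grant followed by a release. Whatever the environment chooses, every member of $X$ is served. So it suffices to be able to count.

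**Example 2: A stored bit.** Reserve two processes and let exactly one of them wait. Offering both grants reveals which one it is. This stores a bit at the cost of a few states, and a binary counter made of such bits suggests an arbiter with $O(\log n)$ states. To do better, a few states must control many bits.

## 3 Background

### 3.1 Processes and Fairness

A CSP process is a finite transition system with an initial state, whose actions are *public* or *private*. In a parallel composition, shared public actions are performed jointly and all other actions are interleaved. We write $|P|$ for the number of states of $P$. The environment $P^n$ is the interleaving of $n$ copies of an *agent* $P$, where copy $i$ uses actions $a.i$.

A *coordinator* $M$ is a deterministic process without private actions that synchronizes with $P^n$ on all public actions. The reduction to this form in [1] adds no states. We use the fairness notion implemented in [1], which treats the environment as one process. A computation is *unfair* if synchronization with $M$ is enabled infinitely often but occurs only finitely often.

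### 3.2 Zero Sums and Short Walks

Logarithms are to base 2. Put $\sigma(r,\Delta)=(2r\Delta+1)^r$. The following two facts are standard, and the Appendix derives them from the Steinitz lemma.

**Lemma 3.1.** A finite family of vectors in $\{-\Delta,\dots,\Delta\}^r$ with sum zero can be partitioned into zero-sum families with at most $\sigma(r,\Delta)$ members each.

**Lemma 3.2.** Let a directed multigraph have at most $m$ vertices, and let each edge have an *effect* in $\{-s,\dots,s\}^d$, where $s\ge1$. Effects add along walks. If some nonempty closed walk at $v$ has nonnegative effect on a set $Z$ of coordinates, then so does one of length at most $m^2\sigma(d,m^2s)$.

## 4 Problem Formulation

**Definition 4.1.** A coordinator $M$ is a *scheduler* for $P^n$ if $P^n\parallel M$ has no finite maximal computation and, in every fair infinite computation, every agent performs infinitely many public actions. The least number of states of a scheduler is $\mathrm{sch}_P(n)$, which is $\infty$ if there is none.

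An *arbiter* is a scheduler for the processes of Section 2 in which no grant occurs between another grant and its release. This is equivalent to the final arbiter specification of [1]. The least number of states of an arbiter is $\mathrm{arb}(n)$.

The *role* of agent $i$ is the partial function that maps a coordinator state $q$ and a public action $a$ to the successor of $q$ on $a.i$. Agents with the same role are treated identically.

**Theorem 4.2.** For all sufficiently large $n$, there is an arbiter with $O(\log\log n)$ states and roles. After initialization, each of its computations divides into rounds. Each round contains a grant to every process, and $n+O(n/\log\log n)$ grants in total.

**Theorem 4.3.** There is an absolute constant $C$ such that, for every agent $P$ and every $n\geq2$, a scheduler for $P^n$ with $k$ states and $\rho$ roles satisfies
$$\log\log n\le Ck\log(2\rho|P|).$$
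In particular, for every fixed $P$,
$$\mathrm{sch}_P(n)=\Omega\left(\sqrt{\frac{\log\log n}{\log\log\log n}}\right).$$

**Theorem 4.4.** There is a deterministic seven-state agent $U$, without private actions, such that $\mathrm{sch}_U(n)=\Theta(\sqrt{\log\log n/\log\log\log n})$.

Theorems 4.2 and 4.3 give $\log\mathrm{arb}(n)=\Theta(\log\log\log n)$. The next three sections prove the theorems in order.

## 5 A Small Arbiter

The construction uses Lipton's idea of repeated squaring [12]. Lipton's counters guess the outcome of a zero test and block after a wrong guess. Here every choice of the environment must succeed, so we test a counter by reading it in full.

### 5.1 Programs as Coordinators

We use two instructions.

- $\mathsf{raise}(X)$ is one state, which offers the requests of all members of $X$. It makes one idle member wait, and requires that there be one.
- $\mathsf{serve}(X_1,\dots,X_r)$, for disjoint sets, offers the grants of all their members. A grant to a member of $X_j$ leads to a state that offers all releases and then takes the $j$-th branch of the program. It uses $r+1$ states and requires that some member be waiting.

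Any program made of these instructions ensures mutual exclusion. A bounded number of local Boolean flags can be implemented by duplicating code.

Non-recursive procedures are implemented with *markers*. Reserve one process for each call site. A call raises its marker and jumps to the procedure. A return applies $\mathsf{serve}$ to the markers of that procedure's call sites, as singletons. Exactly one of them is waiting, and it identifies the continuation. A Boolean result needs two return instructions. Each call site thus costs $O(1)$ states and one marker.

### 5.2 Digits and Loops

Let $m_j=2^{2^j}$. A *digit of level $j$* owns disjoint sets $A,B,A'$ of $m_j$ processes each, and a further set $B'$ of $m_j-1$ processes. It holds $x\in\{0,\dots,m_j-1\}$ if $x$ members of $A$ and $m_j-x$ members of $B$ are waiting, and its other processes are idle. Each digit has the following procedure, where `repeat_j` executes its body $m_j$ times.

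```
inc:
  serve(B); raise(A); wrap := true
  repeat_j:
    serve(A, B)
    if it served A then raise(A') else { raise(B'); wrap := false }
  repeat_j:
    serve(A', B')
    if it served A' and not wrap then raise(A) else raise(B)
  return wrap
```

A list of digits holding zero can *drive* a loop. After each execution of the body, increment the first digit, carry into the next whenever a digit wraps, and exit when the last one wraps. The number of iterations is the product of the moduli, and all the digits end at zero.

The construct `repeat_0` writes its body twice. For $j>0$, `repeat_j` is driven by two *service digits* of level $j-1$, shared by all occurrences of `repeat_j`. This gives $m_{j-1}^2=m_j$ iterations. Two such loops of the same level are never active together.

**Lemma 5.1.** Suppose that a digit of level $j$ holds $x$ and the service digits of lower levels hold zero. Every execution of `inc` terminates without deadlock, leaves the value $x+1 \bmod m_j$, restores those service digits, and returns true exactly when $x=m_j-1$. In $m_j$ consecutive calls, every process of the digit is served.

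*Proof.* By induction on $j$, both loops run $m_j$ times and restore the service digits. After the first line, $x+1$ members of $A$ and $m_j-x-1$ members of $B$ wait. The first loop serves exactly these processes and raises the same numbers in $A'$ and $B'$, which are large enough. The flag stays true exactly when $x+1=m_j$. The second loop copies the numbers back or, if the flag is true, raises all of $B$.

The call with $x=0$ serves all of $B\cup B'$. The call with $x=m_j-1$ serves all of $A\cup A'$. ∎

### 5.3 Proof of Theorem 4.2

Let $\nu=\lceil\log\log n\rceil$, $e=\lfloor\log(n/\nu)\rfloor$ and $K=2^e$. Take the largest $h$ with $3(2^h-1)\le e$, so that $h=O(\nu)$. Since $e-3(2^h-1)<3\cdot2^h$, we can write
$$e=\sum_{j<h}a_j2^j\qquad\text{with }3\le a_j\le8 .$$
The *main list* has $a_j$ new digits of level $j$, in order of increasing level. It drives loops of length $K$. All digits, including the service digits, are initialized in order of increasing level by `repeat_j: raise(B)`.

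As $m_{h-1}^3\le K$, the digits and markers use $O(n^{1/3})$ processes. Let $n'$ be the number of other processes, and let $r=\lfloor n'/K\rfloor$, so that $1\le r\le2\nu$. Cover those processes by a set $X$ of size $rK$ and a set $Y$ of size $K$, which may overlap. A round consists of the following steps.

1. Repeat $K$ times a sequence of $r$ instructions $\mathsf{raise}(X)$.
2. Repeat $K$ times a sequence of $r$ instructions $\mathsf{serve}(X)$.
3. Do the same for $Y$, with $1$ in place of $r$.
4. Raise and serve each marker individually.

By Lemma 5.1 and Example 1, a round terminates without deadlock and serves every process. The program has $O(h+r)=O(\nu)$ states and roles.

It remains to count grants. If $\gamma_j$ is the maximum number in a call of `inc` at level $j$, including its return, then $\gamma_0=6$ and $\gamma_j\le2+2m_j(1+2\gamma_{j-1})$. By induction,
$$\gamma_j\le6\cdot5^jm_1\cdots m_j\le2\cdot5^jm_j^2 .$$
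During a loop of length $K$, a main digit of level $j$ is incremented at most $K/\prod_{i<j}m_i^3=8K/m_j^3$ times. Driving the loop therefore costs $O(K\sum_j5^j/m_j)=O(K)$ grants. A round has at most $rK+O(K+\nu)\le n+O(n/\nu)$ grants. ∎

## 6 A Lower Bound for All Agents

The proof rests on one observation. Suppose that the environment could have moved certain agents to states in which they cannot respond at coordinator state $q$, with no other effect. Then those agents are not what prevents a deadlock at $q$. The development has four steps.

1. We describe the system by counting agents according to role and state.
2. We define *certificates*, which show that all but a few agents are dispensable at each state in a set $E$.
3. We add one state to $E$, at the cost of raising the size of the certificate to a power polynomial in the dimension.
4. When $E$ contains every state, the few remaining agents can run forever on their own.

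### 6.1 Nets

A *net* has a set $Q$ of $k$ *locations*, a set $D$ of $d$ *places*, and transitions $(q,u)\to(q',u')$ on $Q\times D$. A *configuration* $c=(q,x)$ has a location and a vector $x\in\mathbb N^D$ of tokens. A transition changes the location from $q$ to $q'$ and moves one token from $u$ to $u'$.

We write $c(u)=x(u)$ and $c+y=(q,x+y)$, and we use $|\cdot|$ for the number of tokens. Runs preserve this number. They are also monotone: $c\to^*c'$ implies $c+y\to^*c'+y$ for all $y\in\mathbb N^D$.

A vector *avoids* $q$ if it is zero on every place $u$ for which some transition starts at $(q,u)$. Thus $(q,x)$ is *dead* exactly when $x$ avoids $q$. For $E\subseteq Q$, a configuration is *$E$-safe* if it cannot reach a dead configuration with location in $E$. We call $c'$ a *descendant* of $c$ if $c\to^*c'+z$ for some $z\in\mathbb N^D$. This relation is transitive.

**Theorem 6.1.** There is a bound $N(k,d)=2^{(2d)^{O(k)}}$ such that every $Q$-safe configuration has a descendant that has at most $N(k,d)$ tokens and an infinite run.

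*Proof of Theorem 4.3 from Theorem 6.1.* Take the states of the scheduler as locations, and the pairs of a role and an agent state as places. There is a transition $(q,(\tau,s))\to(q',(\tau,s'))$ if $P$ can go from $s$ to $s'$ by private actions followed by one public action $a$ with $\tau(q,a)=q'$. Every run of the net from the initial configuration lifts to a computation of $P^n\parallel M$.

A reachable dead configuration would lift to a state after which no synchronization is ever enabled. Any maximal continuation would be finite or fair, and would violate Definition 4.1. So the initial configuration is $Q$-safe.

If $n>N(k,\rho|P|)$, Theorem 6.1 gives a computation with infinitely many synchronizations in which some agent eventually stops. This computation is fair, which is a contradiction. The first bound follows.

If $P$ has public alphabet $\Sigma$, then $\rho\le(k+1)^{k|\Sigma|}$. Hence $\log\log n=O(k^2\log(k+1))$ for fixed $P$, which gives the second bound. ∎

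### 6.2 Certificates and Transports

Write $c\rightsquigarrow_Ec'$ if, for each $q\in E$, there is a vector $z_q\in\mathbb N^D$ that avoids $q$ and satisfies $c\to^*c'+z_q$. This relation is preserved by adding the same tokens to both sides, and by composing with $\to^*$ on either side.

**Lemma 6.2.** If $c$ is $E$-safe and $c\rightsquigarrow_Ec'$, then $c'$ is $E$-safe.

*Proof.* If $c'$ reaches a dead configuration $(q,x)$ with $q\in E$, then $c$ reaches the dead configuration $(q,x+z_q)$. ∎

A *decomposition of size $f$* writes a configuration as $\alpha+\sum_{i\in B}b_i$. The *head* $\alpha$ is a configuration, the *blocks* $b_i$ are vectors in $\mathbb N^D$, and each of these has at most $f$ tokens. The number of blocks is unrestricted. For $F\subseteq B$, put $b_F=\sum_{i\in F}b_i$.

**Definition 6.3.** An *$E$-certificate of size $f$* for $c$ is a decomposition $c=\alpha+b_B$ of size $f$, together with a *target* configuration $\omega$, such that
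$$\alpha\to^*\omega\qquad\text{and}\qquad\alpha+b_F\rightsquigarrow_E\omega\quad\text{for all }F\subseteq B.$$
Its *residue* is $\omega+b_B$, which is reachable from $c$.

A *transport of size $f$*, written $c\Rightarrow_fc'$, is a pair of decompositions $c=\alpha+b_B$ and $c'=\alpha'+b'_B$ of size $f$ such that $\alpha+b_F\to^*\alpha'+b'_F$ for all $F\subseteq B$.

We always take $f\ge1$. Tokens that do not move can be added to a transport as singleton blocks. In particular, a run in which at most $f$ tokens move is a transport of size $f$.

**Lemma 6.4 (Gluing).** Suppose that $c$ has an $E$-certificate of size $f$ with residue $c_0$, that $c_0\Rightarrow_f\cdots\Rightarrow_fc_r$, and that $c_r$ has a $\{q\}$-certificate of size $f$. Then $c$ has an $(E\cup\{q\})$-certificate of size $f\sigma((r+1)d,f)$.

*Proof.* Stage $0$ is the first certificate, viewed as a transport from $c$ to $c_0$ that leaves its blocks unchanged. Stages $1,\dots,r$ are the given transports, and stage $r+1$ is the last certificate. Each $c_l$ is decomposed twice, as the output of stage $l$ and as the input of stage $l+1$.

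Give each block of each stage a vector in $(\mathbb Z^D)^{r+1}$, with one component for each $c_l$. The vector records the block's output with a plus sign and its input with a minus sign. Form one more such vector from all the heads together. These vectors sum to zero, and their entries are bounded by $f$. Partition them by Lemma 3.1, and let $W_0$ be the part that contains the heads.

Let $W$ be any union of parts that includes $W_0$. Let $x_W$ be the sum of its stage-$0$ blocks and $y_W$ the sum of its stage-$(r+1)$ blocks. Denote the head and target of the first certificate by $\alpha,\omega$, and those of the last by $\alpha^*,\omega^*$. Within $W$, the output of each stage equals the input of the next, so
$$\alpha+x_W\to^*\omega+x_W\to^*\alpha^*+y_W .$$

Take $\alpha+x_{W_0}$ as the new head and $\hat\omega=\omega^*+y_{W_0}$ as the new target. Each other part supplies one new block, the sum of its stage-$0$ blocks. These have the stated size, and the new head reaches $\hat\omega$. Finally,
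$$\alpha+x_W\rightsquigarrow_E\omega+x_{W_0}\to^*\hat\omega
\qquad\text{and}\qquad
\alpha+x_W\to^*\alpha^*+y_W\rightsquigarrow_{\{q\}}\hat\omega .\qquad ∎$$

### 6.3 Induction on Locations

Given $t\ge2kd$, define
$$\begin{aligned}
s&=t+dt(t+2), & m&=k(t+1)^d, & \ell&=m^2\sigma(d,m^2s),\\
\pi&=\sigma(d,\ell s), & \kappa&=\pi\ell s, & \Lambda_{d+1}&=\kappa+\ell s+ms,\\
\Lambda_i&=4ms\Lambda_{i+1}\ \ (0\le i\le d), & L&=(d+3(d+1)m)\Lambda_0, & f&=(d+3)Ls,
\end{aligned}$$
and put $t^+=f\sigma((2d+4)d,f)$.

Then $m\le t^{O(d)}$, $\ell\le t^{O(d^2)}$, $f\le t^{O(d^3)}$ and $t^+\le t^{O(d^5)}$. Set $t_0=2kd$, $t_{j+1}=t_j^+$ and $N=t_k$, so that $N=2^{(2d)^{O(k)}}$.

Call a configuration *demanding* if none of its descendants with at most $N$ tokens has an infinite run. Descendants of a demanding configuration are demanding.

**Proposition 6.5.** Let $0\le j\le k$. Every demanding configuration $c$ has an $E$-certificate of size $t_j$, for some $E$ such that $|E|\ge j$ or $c$ is not $E$-safe.

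This implies Theorem 6.1. A $Q$-safe demanding configuration would have a $Q$-certificate of size $N$. Its target is a descendant with at most $N$ tokens. The target is $Q$-safe by Lemma 6.2, so it has an infinite run, which is a contradiction.

*Proof of Proposition 6.5.* For $j=0$, take $E=\emptyset$, a head without tokens, and singleton blocks.

Assume the statement for some $j<k$, and use the parameters above with $t=t_j$. Apply the hypothesis to $c$, obtaining an $E$-certificate with residue $c_0$. We are done unless $|E|=j$ and $c$ is $E$-safe. In that case, suppose for a contradiction that $c$ has no $(E\cup\{q\})$-certificate of size $t^+$ with $q\notin E$. Lemma 6.4 gives the following.

> $(*)$ No configuration obtained from $c_0$ by at most $2d+3$ transports of size $f$ has a $\{q\}$-certificate of size $f$ with $q\notin E$.

**Rules.** A *rule* is a triple $(g,g',z)$ with $|g|\le s$, $g\to^+g'+z$ and $g\rightsquigarrow_Eg'$. We call $z$ its *remainder*. Its *effect* is the token vector of $g'+z$ minus that of $g$.

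A rule can be applied to $g+y$ in two ways. *Keeping* the remainder gives $g'+y+z$, and *dropping* it gives $g'+y$. Both produce a descendant, preserve $E$-safety, and change each coordinate by at most $s$.

We construct a run from $c_0$. Its current configuration is written $S+J$, where $J$ collects the dropped tokens. Initially $S=c_0$, and $S$ always remains demanding and $E$-safe.

The run consists of $d+2$ *preparations*, separated by $d+1$ *drifts*. A preparation applies at most $L$ rules. A drift drops nothing and is a transport of size $f$. Hence $|J|\le(d+2)Ls$ throughout. Any prefix of a preparation, even followed by one more transition, moves at most $Ls+1\le f$ tokens. So $(*)$ applies to $S+J$ at every point of a preparation, and also one transition later.

**Claim 1 (Shrinking).** At any point of a preparation, some rule, applied with dropping, turns $S$ into a configuration $S'$ with $S'(u)\le\max(t,S(u)-1)$ for all $u$.

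*Proof.* Suppose that $S$ is dead, at location $q$. Safety gives $q\notin E$. Then $S+J$ has a $\{q\}$-certificate with head and target $(q,J)$, whose blocks are the single tokens of $S$. This contradicts $(*)$. So there is a transition $S\to S_1$.

The induction hypothesis gives an $E'$-certificate $S_1=\alpha+b_B$ of size $t$, with target $\omega$. Adding $J$ to its head and target gives a certificate of size $f$ for $S_1+J$. Thus $E'\subseteq E$ by $(*)$. It follows that $S_1$ is $E'$-safe, so $|E'|\ge j$, and therefore $E'=E$.

For each place $u$, select $t+2$ blocks that have a token on $u$, or all such blocks if there are fewer. Let $F$ be the set of selected blocks. The configuration $\alpha+b_F$ has at most $s$ tokens and occupies every place that $S_1$ occupies. We can therefore undo the transition $S\to S_1$ within it, obtaining a configuration $g$ with $S=g+b_{B\setminus F}$.

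Now $(g,\omega,b_F)$ is a rule, and it gives $S'=\omega+b_{B\setminus F}$. If all blocks with a token on $u$ were selected, then $S'(u)\le t$. Otherwise $S'(u)\le t+S_1(u)-(t+2)\le S(u)-1$. ∎

**The graphs $G_I$.** For $I\subseteq D$, let $[S]_I$ be $S$ with the coordinates in $I$ forgotten. The vertices of $G_I$ are the elements of $Q\times\{0,\dots,t\}^{D\setminus I}$, so there are at most $m$ of them. For each rule $(g,g',z)$ and each $y\in\mathbb N^D$, there is an edge from $[g+y]_I$ to $[g'+y]_I$, provided that both are vertices. The edge carries that rule and its effect.

An edge can be followed from any configuration that has the location of its source, at least the tokens of its source, and at least $s$ tokens on each place of $I$.

A *trap* of $G_I$ is a strongly connected component with no outgoing edges, all of whose edges have remainders supported in $I$. Inside a trap, keeping and dropping lead to the same vertex.

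**Claim 2 (Preparation).** At most $L$ rule applications lead from $S$ to a configuration $S'$ and a set $I'$ such that $[S']_{I'}$ lies in a trap of $G_{I'}$ that has an edge, and $S'(u)\ge\Lambda_{d+1}$ for all $u\in I'$. Moreover, if $[S]_I$ lies in a trap $\mathcal C$ of $G_I$, then these applications trace a walk in $\mathcal C$, and $I'\subseteq I$.

*Proof.* Apply Claim 1 while some coordinate lies strictly between $t$ and $\Lambda_0$. Each application decreases $\sum_u\min(\Lambda_0,\max(t,S(u)))$, so there are at most $d\Lambda_0$ of them. Let $I_0$ be the set of places that then hold at least $\Lambda_0$ tokens.

Suppose that the coordinates in $I_i$ are at least $\Lambda_i$ and the others are at most $t$. Follow at most $m$ edges of $G_{I_i}$, with dropping, into a strongly connected component with no outgoing edges. If it is a trap, stop with $I'=I_i$.

Otherwise follow at most $m$ more edges, with dropping, to the source of an edge whose remainder is not supported in $I_i$. Take a cycle of length at most $m$ through that edge, and traverse it $\Lambda_{i+1}$ times, with keeping. Obtain $I_{i+1}$ by adding to $I_i$ the supports of the remainders on this cycle. Each added place now has at least $\Lambda_{i+1}$ tokens, and each place outside $I_{i+1}$ has at most $t$.

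In either case, a place of $I_i$ loses at most $(\Lambda_{i+1}+2)ms\le3ms\Lambda_{i+1}$ tokens. It never falls below $\Lambda_{i+1}\ge s$, so all the edges can be followed. The sets $I_i$ grow strictly, so we stop with $i\le d$, after at most $L$ applications. At that point the rule of Claim 1 gives an edge from the current vertex, so the trap has an edge.

For the last assertion, we maintain that the current projection lies in $\mathcal C$ and that $I_i\subseteq I$. Shrinking keeps the coordinates outside $I$ at most $t$. It therefore follows edges of $G_I$, which stay in $\mathcal C$, and it gives $I_0\subseteq I$. When $I_i\subseteq I$, each edge of $G_{I_i}$ that we follow projects to an edge of $G_I$ starting in $\mathcal C$. That edge lies in $\mathcal C$, so its remainder is supported in $I$. Keeping the remainder does not affect the projection, and $I_{i+1}\subseteq I$. ∎

**Claim 3 (Drift).** Suppose that $v=[S]_I$ lies in a trap $\mathcal C$ and that $S(u)\ge\kappa$ for all $u\in I$. Then there are a transport $S\Rightarrow_fS'$ with $[S']_I=v$ and a set $Z\subseteq I$ such that

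1. $S'(u)<\kappa+\ell s$ for all $u\in Z$, and
2. no nonempty closed walk at $v$ has nonnegative effect on $Z$.

*Proof.* Let $\eta$ be the configuration with projection $v$ and exactly $\kappa$ tokens on each place of $I$. Write $S=\eta+y_0$. Let $\Gamma$ be the set of nonempty closed walks at $v$ of length at most $\ell$. Their effects are supported in $I$, because $\mathcal C$ is a trap, and have entries bounded by $\ell s$. Since $\kappa=\pi\ell s$, any sequence of at most $\pi$ walks from $\Gamma$ can be executed from $\eta$, with keeping.

Start with $y=y_0$. Repeatedly add to $y$ the effect of a walk in $\Gamma$, as long as this can be done with a nonnegative result. The total $|y|$ is constant, so an infinite sequence would repeat a value. Some nonempty family of walks would then have total effect zero, and by Lemma 3.1 so would a nonempty family of at most $\pi$ walks. This gives $\eta\to^+\eta$. But $\eta$ is a descendant of $S$ with at most $d\kappa\le N$ tokens, and $S$ is demanding. So the process stops, at some $y_1$. Put $S'=\eta+y_1$.

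To obtain a transport, consider the unit vectors that make up $y_0$, the effects that were added, and the negated unit vectors that make up $y_1$. They sum to zero. Partition them by Lemma 3.1. A part consists of tokens $b$ from $y_0$, tokens $b'$ from $y_1$, and at most $\pi$ walks with total effect $b'-b$. Hence $\eta+b\to^*\eta+b'$, with $|b|,|b'|\le\pi$. Any selection of parts can be executed one after another, so this is a transport of size $f$ with head $\eta$.

Let $Z=\{u\in I:y_1(u)<\ell s\}$, which gives (1). Since the process stopped, every walk in $\Gamma$ has negative effect on some place of $Z$. Lemma 3.2 extends this to all nonempty closed walks at $v$, which gives (2). ∎

**The contradiction.** Suppose that a preparation ends with the set $I$, in the trap $\mathcal C$. Perform a drift, obtaining $v$ and $Z$, and then the next preparation. By Claim 2, this preparation traces a walk in $\mathcal C$ from $v$ and ends with a set $I'\subseteq I$.

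If $I'=I$, each place of $Z$ rises from below $\kappa+\ell s$ to at least $\kappa+\ell s+ms$. Dropping only lowers token counts, so the walk has effect at least $ms$ on each such place. Since $\mathcal C$ is strongly connected and has an edge, we can return to $v$ by a nonempty walk of at most $m$ edges. The result is a nonempty closed walk with nonnegative effect on $Z$, contrary to Claim 3.

Thus $I'\subsetneq I$. The $d+2$ preparations produce a strictly decreasing sequence of $d+2$ subsets of $D$, which is impossible. ∎

### 6.4 A Dichotomy for Agents

**Corollary 6.6.** Let $P$ be a fixed strongly connected agent with at least one transition, with no private actions, and with a different action on each transition. If $P$ has one state, then $\mathrm{sch}_P(n)=n$. Otherwise $\log\mathrm{sch}_P(n)=\Theta(\log\log\log n)$.

*Proof.* If $P$ has one state, some reachable simple cycle of the coordinator can be followed forever. It must involve all $n$ agents, and a cycle of length $n$ suffices.

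Otherwise the initial state of $P$ lies on a simple cycle of length at least two. In Section 5, use its first transition as the request, its second as the grant, and the remaining transitions, if any, in place of the release. This gives $O(\log\log n)$ states. Theorem 4.3 gives the lower bound. ∎

## 7 Tightness of the Lower Bound

We prove Theorem 4.4. The agent $U$ has states $0,1,0',1',C,H,H'$ and starts in $0$. It has a separate public action for every ordered pair of states, including equal ones. A coordinator can thus move some member of a given set from one state to another. It can also offer several such moves and learn which occurred. Markers and procedures work as before, using states $0$ and $1$.

Fix $r\ge2$. Agents will carry *labels* in $\{1,\dots,r\}^r$, ordered lexicographically, so there are $T=r^r$ labels. A label is encoded in the agent's role. The idea is to let one level of $O(1)$ states hold $T$ digits.

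**Comparing labels.** Suppose that exactly one agent is in $H$ and exactly one is in $H'$. A shared procedure compares their labels, using $r$ position markers and $r$ value markers. At position $i$ it does the following.

1. It raises position marker $i$ and offers the self-loops at $H$. The successor state records the $i$-th entry $v$ of the responding agent's label.
2. It raises value marker $v$. It then recovers $i$ by offering the self-loops at state $1$ of all position markers.
3. It offers the self-loops at $H'$. The successor state records the $i$-th entry $w$ of that agent's label.
4. It lowers the value marker, going to one of three states according to the order of $v$ and $w$.
5. It lowers the position marker. It continues at position $i+1$ if $v=w$ and $i<r$, and otherwise returns the result.

Each state remembers at most one number from $\{1,\dots,r\}$, so there are $O(r)$ states.

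**Levels.** Level $j$ owns $L_j$ agents, with $L_0=2$. Between calls they are all in state $0$ or $1$. If $n_\lambda$ of them have label $\lambda$, then the number of those in state $1$ is a digit of modulus $n_\lambda+1$. The level is a counter of period
$$L_{j+1}=\prod_\lambda(n_\lambda+1),$$
in which smaller labels are less significant.

An increment makes two passes of $L_j$ iterations. They are driven by level $j-1$, or written out if $j=0$.

- In the first pass, each iteration moves an agent of the level from $0$ or $1$ to $H$. An agent from $1$ goes on to $1'$. The first agent from $0$ goes to $C$ and becomes the *candidate*. Each later agent from $0$ is compared with the candidate, which is moved to $H'$ for this purpose. One with the smaller label goes to $C$, and the other goes to $0'$.
- The second pass skips its first iteration if there is a candidate. Every remaining iteration moves an agent of the level from $0'$ or $1'$ to $H$. The agent goes on to $1$ if it came from $1'$, there is a candidate, and its label is at least the candidate's. Otherwise it goes to $0$. The candidate returns to $C$ after each comparison.

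Finally the candidate moves to $1$. If there is none, the procedure reports a wrap.

The candidate belongs to the least digit that is not full. That digit increases by one and the smaller digits are reset, so this is a correct increment. Each pass takes exactly as many agents as are available, so there is no deadlock. States $H$ and $H'$ are empty whenever a lower level is called, so the comparison procedure can be shared. Each level needs $O(1)$ states.

**Growth.** Distribute the labels evenly at each level. Then
$$L_{j+1}\ge\max\{2L_j,\;2^{\min(L_j,T)},\;(L_j/T)^T\}.$$
After $O(r)$ levels we have $L_j\ge T^2$, and from then on $L_{j+1}\ge L_j^{T/2}$. After $r$ more levels, the period is at least $2^{(T/2)^r}$. Choose the least $r$ for which this is at least $n$. Then $r=O(\sqrt{\log\log n/\log\log\log n})$.

**Fitting a given $n$.** For large $n$, stop at the first level $h$ whose period is at least $n/8$. Thus $h=O(r)$ and $L_h<n/8$. Relabel this level as follows. Start with a single label, and change one agent's label at a time toward the even distribution. Each change at most doubles the period, so some labeling has a period $K$ with $n/8\le K\le n/4$.

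The levels and markers use at most $2L_h+O(r)\le n/2$ agents. Cover the other agents by at most eight sets of size $K$. In each round, for each set in turn, move a member from $0$ to $1$ exactly $K$ times, and then from $1$ to $0$ exactly $K$ times. Level $h$ drives these loops. End the round by raising and lowering each marker.

Every agent moves in every round, and the coordinator has $O(r)$ states. Together with Theorem 4.3, this proves Theorem 4.4. ∎

## 8 Discussion and Related Work

The exact order of $\mathrm{arb}(n)$ remains open. By Theorem 4.3, an arbiter whose number of roles is polynomial in its number of states needs $\Omega(\log\log n/\log\log\log n)$ states. The arbiter of Section 5 is therefore within a factor $O(\log\log\log n)$ of optimal in that class.

### Coordination and Bounded Synthesis

The model and the arbiter specification are those of [1]. That work searches for small coordinators by bounded synthesis [14], but does not study the growth of the smallest arbiter. We know of no earlier sublinear construction or unbounded lower bound for this problem.

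The fairness notion matters. Under strong fairness toward each individual process, two states suffice: one offers all requests and grants, and the other offers all releases.

Memory bounds for request-response games [3] concern strategies that observe the position of the game. A CSP coordinator sees only the actions that occur, and reading its environment changes it.

### Succinct Counting

Repeated squaring is due to Lipton [12]. Doubly logarithmic state bounds are known for population protocols that decide suitable thresholds, with leaders by Blondin, Esparza and Jaax [2], and without them by Czerner [4]. Czerner also compiles non-recursive procedures into agents. These protocols have to be correct only on fair runs. Our counters must terminate correctly under every choice of the environment, and our agents are fixed while the coordinator grows.

### Bounds for Vector Addition Systems

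Describing a controller and its agents by counters goes back at least to German and Sistla [6]. Rackoff [13] introduced the induction on dimension, and the shortening of cycles that underlies Lemma 3.2. The pumping in Claim 2 is in the style of Karp and Miller [10].

The closest proof is Leroux's lower bound for protocols with leaders [11], which combines bottom components with short cycles. Claims 2 and 3 borrow both ideas. Jančar, Leroux and Valůšek [9] bound the least live markings of conservative Petri nets. These results cover more general nets, and their bounds are doubly exponential in the number of places. The new ingredients of Theorem 6.1 are the certificates and the induction on locations, which use deadlock freedom to take the dimension out of the top exponent.

## References

1. S. Bansal, K. S. Namjoshi, Y. Sa'ar. Synthesis of coordination programs from linear temporal specifications. *PACMPL* 4 (POPL), 2020. arXiv:1911.03807.
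2. M. Blondin, J. Esparza, S. Jaax. Large flocks of small birds: on the minimal size of population protocols. STACS 2018. arXiv:1801.00742.
3. K. Chatterjee, T. A. Henzinger, F. Horn. Improved lower bounds for request-response and finitary Streett games. Technical Report IST-2009-0002, 2009.
4. P. Czerner. Leaderless population protocols decide double-exponential thresholds. arXiv:2204.02115, 2022.
5. F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA 2018.
6. S. M. German, A. P. Sistla. Reasoning about systems with many processes. *J. ACM* 39(3), 1992.
7. V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14(2), 1980.
8. C. A. R. Hoare. *Communicating Sequential Processes*. Prentice Hall, 1985.
9. P. Jančar, J. Leroux, J. Valůšek. Structural liveness of conservative Petri nets. FoSSaCS 2025. arXiv:2503.11590.
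10. R. M. Karp, R. E. Miller. Parallel program schemata. *J. Comput. Syst. Sci.* 3(2), 1969.
11. J. Leroux. State complexity of protocols with leaders. arXiv:2109.15171, 2021.
12. R. J. Lipton. The reachability problem requires exponential space. Research Report 62, Yale University, 1976.
13. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.
14. S. Schewe, B. Finkbeiner. Bounded synthesis. ATVA 2007.

## Appendix

### A.1 Proof of Lemma 3.1

The Steinitz lemma, with the constant of [7], states the following. Vectors of norm at most $\Delta$ in an $r$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $r\Delta$.

As in [5], apply it with the maximum norm. The partial sums take at most $\sigma(r,\Delta)$ values. If the family has more members than that, two nonempty prefixes have the same sum. The family then splits into two smaller zero-sum families, and we repeat the argument on each. ∎

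### A.2 Proof of Lemma 3.2

Mark the first visit to each vertex of the walk, and also the final position. If the walk has more than $m^2$ edges, some stretch between consecutive marks has more than $m$. That stretch contains a closed subwalk of length between $1$ and $m$. Removing it leaves a nonempty closed walk at $v$ with the same vertex set. By repeating this, we obtain a *skeleton* of length at most $m^2$ and a family of removed walks, each based at a vertex of the skeleton.

Set the coordinates of their effects outside $Z$ to zero. The sum is nonnegative, so we can add negated unit vectors to make it zero. By Lemma 3.1, the skeleton belongs to a zero-sum part with at most $\sigma(d,m^2s)$ members. Insert the removed walks of that part into the skeleton. The resulting closed walk has nonnegative effect on $Z$ and length at most $m^2\sigma(d,m^2s)$. ∎
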